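\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wS}{\widetilde S}
\DeclareMathOperator{\osc}{osc}

\title{Exact Bahadur--Kiefer Laws for Intermediate\\ and Arbitrarily Moving Sample Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the exact almost sure size, constant included, of the remainder in the Bahadur--Kiefer representation of the $p_n$-th quantile of an i.i.d.\ sample. The answer is a series test which requires no monotonicity or regularity of $p_n$, and which also applies to arbitrary sets of levels. For the $k_n$-th order statistic, with $k_n$ a regular intermediate sequence and $k_n/\log\log n\to\infty$, it gives an explicit law of the iterated logarithm. This law differs in general from Kiefer's, and it changes form at $k_n=(\log n)^4$. We also obtain the exact constant in the tail Bahadur--Kiefer theorem of Einmahl and Mason in the whole range of that theorem, and the best constant in the probability bounds of Gribkova and Helmers.
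\end{abstract}

\section{Introduction}

The representation of Bahadur \cite{bahadur} expresses the error of a sample quantile as a multiple of the error of the empirical distribution function, plus a remainder. Kiefer \cite{kiefer67,kiefer70} found the exact almost sure size of this remainder at one fixed level, and of its supremum over all levels. In this paper we find it when the level moves with the sample size in an arbitrary way. Our main case of interest is that of intermediate quantiles, whose level tends to $0$ or $1$.

Let $X_1,X_2,\dots$ be i.i.d.\ with distribution function $F$, and let $F_n$ be the empirical distribution function of the first $n$ of them. Denote the left-continuous inverses by $F^{-1}$ and $F_n^{-1}$, and put $\xi_p=F^{-1}(p)$. We assume $F(\xi_p)=p$ at all levels $p$ under consideration. Given a real function $G$, let $v=(G\circ F^{-1})'$. Thus $v=(g/f)\circ F^{-1}$ when $g=G'$ and $f=F'>0$ exist. The remainder $R_n(p)$ is defined by
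\begin{equation}\label{rep}
G(F_n^{-1}(p))-G(\xi_p)=-[F_n(\xi_p)-p]\,v(p)+R_n(p).
\end{equation}
We write $\rho_n(p)$ for $nR_n(p)$ in the case where $F$ is uniform on $(0,1)$ and $G(x)=x$. Throughout,
\[
q=p\wedge(1-p),\quad r=nq,\quad \sigma^2=np(1-p),\quad L_n=\log\log n,\quad \gamma=2^{5/4}3^{-3/4},
\]
and $r_n$ is the value of $r$ at $p=p_n$.

For fixed $p$, Kiefer \cite{kiefer67} proved that for either sign
\begin{equation}\label{kiefer}
\limsup_{n\to\infty}\ \pm\frac{\rho_n(p)}{\sigma^{1/2}L_n^{3/4}}=\gamma\qquad\text{a.s.}
\end{equation}
Almost sure bounds at intermediate levels $p_n=k_n/n$ go back to Watts \cite{watts} and Chanda \cite{chanda}. Gribkova and Helmers \cite[Theorem 2.1]{gh} showed that, apart from a term involving the modulus of continuity of $v$, the quantity $n|R_n(p_n)/v(p_n)|$ is at most $Ar_n^{1/4}(\log r_n)^{3/4}$ with probability $1-O(r_n^{-\kappa})$, for some $A=A(\kappa)$. If $r_n/\log n\to\infty$, they obtain the bound $Ar_n^{1/4}(\log n)^{3/4}$ with probability $1-O(n^{-\kappa})$, and hence almost surely.

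The sharpest almost sure bound known to us comes from the tail theorem of Einmahl and Mason \cite[Theorem 5]{em}. If $k_n\uparrow$, $k_n/n\downarrow0$ and $k_n/L_n\to\infty$, then
\begin{equation}\label{em}
\limsup_{n\to\infty}\frac{\sup_{0<p\le k_n/n}|\rho_n(p)|}{(k_nL_n)^{1/4}(\log k_n+2L_n)^{1/2}}\le2^{1/4}\qquad\text{a.s.},
\end{equation}
with equality when $\log k_n/L_n\to\infty$. Varron \cite{varron} proved a version which is uniform over a range of values of $k_n$, with $2^{1/2}$ in place of $2^{1/4}$. These results concern suprema, so they give no lower bound for a single order statistic.

Our main result, Theorem~\ref{th2}, gives the exact upper limit for any sequence of levels with $r_n\to\infty$ and any normalization of $\rho_n(p_n)$ which is $o(r_n)$. For regular intermediate sequences with $\log k_n/L_n\to\beta<\infty$ it yields
\begin{equation}\label{head}
\limsup_{n\to\infty}\ \pm\frac{nR_n(p_n)}{v(p_n)\,k_n^{1/4}L_n^{3/4}}=
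\begin{cases}\gamma\,(1+\beta/2)^{3/4},&0\le\beta\le4,\\[2pt] 2^{1/4}\beta^{1/2},&\beta\ge4,\end{cases}
\qquad\text{a.s.}
\end{equation}
The same constants hold for the supremum in \eqref{em}, so that inequality is strict for every finite $\beta$. When $\beta=\infty$, a single order statistic already attains the bound \eqref{em}. For arbitrary sequences we obtain the best possible universal bound. It shows that the almost sure rate of \cite{gh} is never attained for smooth $v$, and it needs only $r_n/L_n\to\infty$.

Several ideas used below have earlier sources. Kiefer's constant arises by sharing a small probability between the value of the empirical process at $p$ and its increment near $p$. This is implicit in \cite{kiefer67} and explicit in the work of Deheuvels and Mason \cite{dm92,dm94}. That a moving window can produce an additional logarithm was found by Deheuvels \cite{deh} for local quantile processes. Mueller \cite{mueller} unified Strassen's law with L\'evy's modulus by measuring an arbitrary family of Brownian increments in its natural scale, and our counting of boxes is in the same spirit.

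\section{Statement of results}

We start with a two-sided bound for a single sample size.

\begin{theorem}\label{th1}
For every $\eps\in(0,1)$ there is $x_0$, depending only on $\eps$, with the following property. Let $x_0\le x\le\sigma^2/x_0$ and $h=2\sigma\sqrt x/n$, and suppose that $v$ exists on $[p-h,p+h]$. Put
\[
\Delta=\gamma\,(p(1-p))^{1/4}\Bigl(\frac xn\Bigr)^{3/4}|v(p)|,\qquad
\Psi=\sup_{|u-p|\le h}|v(u)-v(p)|.
\]
Then, for either sign,
\[
\PP\bigl(|R_n(p)|>(1+\eps)\Delta+h\Psi\bigr)\ \le\ e^{-x}\ \le\ \PP\bigl(\pm R_n(p)\ge(1-\eps)\Delta-h\Psi\bigr).
\]
\end{theorem}

The choices $x=\kappa\log r_n$ and $x=\kappa\log n$ give the two assertions of \cite[Theorem 2.1]{gh} with any leading constant larger than $\gamma\kappa^{3/4}$. When the term containing $\Psi$ is negligible, no constant smaller than $\gamma\kappa^{3/4}$ is possible.

We turn to almost sure results. A \emph{design} is any set $\D$ of pairs $(n,p)$, $0<p<1$, in which $n$ is unbounded. A sequence of levels corresponds to $\D=\{(n,p_n)\}$. Limits along $\D$ are taken as $n\to\infty$, uniformly in $p$. In particular, $\limsup_{\D}$ includes a supremum over the levels. We use the following conditions.

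\medskip\noindent
$[B_1]$ \ \emph{$r\to\infty$ along $\D$.}

\medskip\noindent
$[B_2]$ \ \emph{There are $d_0\in(0,1)$ and a nondecreasing function $\omega$, with $\omega(d)=o(\sqrt d)$ as $d\downarrow0$, such that for all $(n,p)\in\D$ we have $v(p)\ne0$, $v$ exists on $[p-d_0q,p+d_0q]$, and}
\[
|v(p+dq)/v(p)-1|\le\omega(|d|),\qquad |d|\le d_0 .
\]

\noindent
$[B_3]$ \ \emph{$r/L_n\to\infty$ along $\D$.}

\medskip
Condition $[B_2]$ holds with $\omega(d)=O(d)$ if $(u\wedge(1-u))\,|v'(u)/v(u)|$ is bounded on the intervals concerned. It therefore holds in the setting of Corollary~2.4 of \cite{gh}. Under $[B_1]$ we discard finitely many values of $n$ and assume $r\ge1$ on $\D$.

For $x,m\ge0$ define $T(x,m)\ge0$ by
\begin{equation}\label{T}
T(x,m)^2=\max_{0\le z\le\sqrt{2x}}z\,(2x+2m-z^2),
\end{equation}
and let $I(\cdot,m)$ be the inverse of the increasing function $T(\cdot,m)$. Explicitly,
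\[
T(x,m)=\begin{cases}\gamma(x+m)^{3/4},&m\le2x,\\ (8x)^{1/4}m^{1/2},&m>2x,\end{cases}
\qquad
I(t,m)=\begin{cases}(t/\gamma)^{4/3}-m,&t^2\ge2m^{3/2},\\ t^4/(8m^2),&t^2<2m^{3/2}.\end{cases}
\]

For integers $j\ge i\ge1$, the \emph{cell} $c=(j,i)$ is the set of pairs $(n,p)$ with
\[
2^{j-1}<n\le2^j,\qquad 2^{-i-1}<q\le2^{-i}.
\]
Cutting the range of $q$ into $\lceil2^{(j-i)/2}\rceil$ equal half-open intervals divides the cell into \emph{boxes}. The width of a box is of order $\sigma/n$. A cell or box is \emph{occupied} if it meets $\D$.

Let $t$ be a positive function on $\D$. For an occupied cell $c$, take the infimum of $t$ on each of its $M_c$ occupied boxes, and arrange these numbers as $t_{c,1}\le\dots\le t_{c,M_c}$. Put
\begin{equation}\label{xc}
x_c(\lambda)=\min_{1\le l\le M_c}I(\lambda t_{c,l},\log l),\qquad
\Lambda=\inf\Bigl\{\lambda>0:\ \sum_ce^{-x_c(\lambda)}<\infty\Bigr\},
\end{equation}
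where the sum is over occupied cells and $\inf\emptyset=\infty$. Finally, let
\[
W=W(n,p)=\frac{nR_n(p)}{v(p)\,\sigma^{1/2}} .
\]

\begin{theorem}\label{th2}
Let $\D$ be any design satisfying $[B_1]$ and $[B_2]$, and let $t$ be any positive function with $t=o(r^{3/4})$ along $\D$. Then, for either sign,
\[
\limsup_{\D}\ \pm\frac{W(n,p)}{t(n,p)}=\Lambda\qquad\text{a.s.}
\]
\end{theorem}

\begin{remark}\rm
The restriction on $t$ says that $\rho_n(p)$ is compared with a boundary $\sigma^{1/2}t=o(r)$. Boundaries of order $r$ or more are not treated here.

Formula \eqref{T} has the following interpretation. A deviation of $z$ standard units in $F_n(\xi_p)$ has probability about $e^{-z^2/2}$ and is shared by many boxes of a cell. Given this deviation, $W$ is about $\sqrt z$ times a standard normal variable, and these variables are nearly independent for well separated boxes. With $e^m$ boxes and total probability $e^{-x}$, the largest of them reaches $(2x+2m-z^2)^{1/2}$.
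\end{remark}

The series in \eqref{xc} is usually easy to evaluate. We call the range $2^{j-1}<n\le2^j$ the $j$-th \emph{block}, and write $j(n)$ for the index of the block containing $n$.

\begin{corollary}\label{cor1}
Assume $[B_2]$ and $[B_3]$. Suppose that the ratio of any two values of $q$ occurring in $\D$ within one block is bounded, uniformly over the blocks, and that $\D$ occupies $M_j\ge1$ boxes in the $j$-th block for all large $j$. Then
\[
\limsup_{\D}\ \pm\frac{W}{T(L_n,\log M_{j(n)})}=1\qquad\text{a.s.}
\]
\end{corollary}

The next corollary is the exact law for intermediate order statistics.

\begin{corollary}\label{cor2}
Let $k_n$ be nondecreasing, with $k_n/L_n\to\infty$ and $p_n=k_n/n\to0$, and assume $[B_2]$. Suppose that for large $n$
\begin{equation}\label{speed}
p_{2n}\le(1-\delta_n)p_n,\quad\text{where }0<\delta_n<1\text{ and }\log(1/\delta_n)=o(L_n+\log k_n).
\end{equation}
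Then
\[
\limsup_{n\to\infty}\ \pm\frac{nR_n(p_n)}{v(p_n)\,k_n^{1/4}\,T(L_n,\frac12\log k_n)}=1\qquad\text{a.s.}
\]
In particular, \eqref{head} holds if $\log k_n/L_n\to\beta<\infty$. If $k_n\ge(\log n)^4$, then
\[
\limsup_{n\to\infty}\ \pm\frac{nR_n(p_n)}{v(p_n)\,(k_nL_n)^{1/4}(\log k_n)^{1/2}}=2^{1/4}\qquad\text{a.s.}
\]
The same statements hold at the levels $1-p_n$, under $[B_2]$ for those levels.
\end{corollary}

Without any regularity of the levels, the optimal statement is as follows.

\begin{corollary}\label{cor3}
Assume $[B_2]$.

\noindent{\rm(i)} For every design satisfying $[B_3]$,
\[
\limsup_{\D}\frac{|W|}{T(L_n+\log\log r,\frac12\log r)}\le1\qquad\text{a.s.}
\]
Equality holds if, for some $0<\alpha<\beta<1$ and all large $j$, every box of every cell with $\alpha j\le i\le\beta j$ is occupied. Some sequences $p_n=k_n/n$ with integer $k_n$ have this property.

\noindent{\rm(ii)} Let $p_n$ be a sequence with $r_n\uparrow\infty$. Then $nR_n(p_n)/v(p_n)=o(r_n)$ a.s.\ if and only if $r_n/L_n\to\infty$.
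\end{corollary}

Our last corollary replaces \eqref{em} by an equality.

\begin{corollary}\label{cor4}
Let $k_n$ be positive numbers with $k_n\uparrow$, $k_n/n\downarrow0$ and $k_n/L_n\to\infty$. Then
\[
\limsup_{n\to\infty}\frac{\sup_{0<p\le k_n/n}|\rho_n(p)|}{k_n^{1/4}\,T(L_n,\frac12\log k_n)}=1\qquad\text{a.s.}
\]
\end{corollary}

\begin{example}\rm
Condition \eqref{speed} holds whenever $\limsup k_{2n}/k_n<2$. It also holds for sequences such as $k_n=\lceil n/\log n\rceil$. So, under $[B_2]$, \eqref{head} applies to $k_n=\lceil(\log n)^\beta\rceil$ for every $\beta>0$, including the values $\beta\le1$ excluded by the condition $r_n/\log n\to\infty$. For $k_n=\lceil n^\alpha\rceil$, $0<\alpha<1$, the exact upper envelope of $\pm\rho_n(p_n)$ is $(2k_nL_n)^{1/4}(\alpha\log n)^{1/2}$.
\end{example}

\begin{example}\rm
For fixed $p$ we have $M_j=1$, and Corollary~\ref{cor1} reduces to \eqref{kiefer}. Now let $p_n=p+n^{-1/2}(\log n)^\theta$ with $\theta>0$. In the $j$-th block the level crosses, in small steps, an interval of length of order $2^{-j/2}j^\theta$. Hence $M_j\asymp j^\theta$, and the constant in \eqref{kiefer} becomes $\gamma(1+\theta)^{3/4}$ for $\theta\le2$ and $8^{1/4}\theta^{1/2}$ for $\theta\ge2$.
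\end{example}

\begin{example}\rm
Let $\D=\{(n,p):n^{-\beta}\le p\le n^{-\alpha}\}$, where $0<\alpha<\beta<1$. Equality holds in Corollary~\ref{cor3}(i), which gives
\[
\limsup_{\D}\frac{|\rho_n(p)|}{(npL_n)^{1/4}(\log(np)+2L_n)^{1/2}}=2^{1/2}\qquad\text{a.s.}
\]
Thus the constant $2^{1/2}$ in \cite[Theorem 3]{varron}, whose optimality is questioned there, cannot be reduced.
\end{example}

The proofs use three exponential inequalities for the uniform empirical process and for sums of bounded variables. These are essentially classical, and we derive the forms we need in Section~\ref{app}.

\section{Proof of Theorem \ref{th1}}\label{sec3}

We prove upper and lower bounds for a whole cell. Theorem~\ref{th1} is the case of one pair, and the general case is used in Section~\ref{sec4}.

We may take $X_\mu=F^{-1}(U_\mu)$ with $U_\mu$ independent and uniform on $(0,1)$. Put
\[
S_n(u)=\sum_{\mu\le n}(\mathbf 1\{U_\mu\le u\}-u).
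\]
Let $Q$ be the $k$-th smallest of $U_1,\dots,U_n$, where $k=\lceil np\rceil$, and let $\vartheta=k-np$. There are no ties a.s., and $\rho_n(p)=n(Q-p)+S_n(p)$. Therefore
\begin{equation}\label{id}
n(p-Q)=S_n(Q)-\vartheta,\qquad \rho_n(p)=S_n(p)-S_n(Q)+\vartheta .
\end{equation}
By the mean value theorem, whenever $v$ exists on the interval concerned,
\begin{equation}\label{transfer}
|nR_n(p)-v(p)\rho_n(p)|\le n|Q-p|\sup_{|u-p|\le|Q-p|}|v(u)-v(p)|.
\end{equation}
Taking $z=\sqrt x$ in \eqref{T} for the lower bound, we also have
\begin{equation}\label{Tb}
(x+m)\sqrt x\le T(x,m)^2\le3(x+m)\sqrt x .
\end{equation}

Given $\eps$, we shall choose a small $\eta$ with $1/\eta$ an integer, and then a large $x_0$. Call $x$ \emph{admissible} for the cell $(j,i)$ if $x_0\le x\le2^{j-i}/x_0$. The letter $K$ denotes absolute constants, which may change from line to line. In this section the constants in $O(\cdot)$ are absolute, and $o(\cdot)$ refers to $x_0\to\infty$ with $\eta$ fixed, uniformly in everything else.

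Split a cell into $2\eta^{-2}$ \emph{subcells} by cutting the ranges of $n$ and of $q$ into $1/\eta$ equal parts and separating $p\le1/2$ from $p>1/2$. The two part numbers and the side form the \emph{type} of the subcell.

It suffices to treat the side $p\le1/2$. Indeed, replace $U_\mu,p,k$ by $1-U_\mu,1-p,n+1-k$. This replaces $\vartheta$ by $1-\vartheta$, and $\rho_n(p)$ by $-\rho_n(p)$ up to an error of at most $1$. Such an error is negligible below, and we use only that $0\le\vartheta\le1$.

Let $N$ and $\bar p\le1/2$ be the upper endpoints of the two ranges of a subcell, and put $s^2=N\bar p(1-\bar p)$. On the subcell,
\[
(1-\eta)N\le n\le N,\qquad(1-\eta)\bar p\le p\le\bar p,\qquad(1-\eta)s\le\sigma\le s .
\]
Moreover, $s^2\le N\bar p\le2s^2$ and $2^{j-i}/8\le s^2\le2^{j-i}$. The cell has at most $4s$ boxes, and their width lies between $s/(KN)$ and $Ks/N$. For admissible $x$ and $0\le m\le\log(4s)$ put
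\[
w=x+m,\qquad a=s\sqrt x,\qquad b=\sqrt s\,T(x,m).
\]
Since $w/a\le(\sqrt x+\log(4s))/s=o(1)$, \eqref{Tb} gives
\begin{equation}\label{scales}
aw\le b^2\le3aw,\qquad w=o(b),\qquad b=o(a),\qquad s=o(a),\qquad a=o(s^2).
\end{equation}

Let $J=[(1-2\eta)\bar p,(1+\eta)\bar p]$. For a pair $(n,p)$ in the subcell,
\begin{equation}\label{loc}
\sup_J|S_n|\le2a\quad\text{implies}\quad Q\in J .
\end{equation}
Indeed, $2a+1<\eta n\bar p$ by \eqref{scales}. So fewer than $np$ observations lie at or below the left endpoint of $J$, and at least $np+1$ lie at or below the right endpoint.

We write $\osc_AS=\sup_{u,u'\in A}|S(u)-S(u')|$.

\begin{lemma}\label{upper}
For every $\eps\in(0,1)$ there is $x_0$ with the following property. Let $x$ be admissible for a cell, and number its boxes $l=1,2,\dots$ in any order. Outside an event of probability at most $e^{-x}$, for all $l$ and all $(n,p)$ in the $l$-th box,
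\[
|\rho_n(p)|\le(1+\eps)\sigma^{1/2}T(x,\log l),\qquad n|Q-p|\le2\sigma\sqrt x .
\]
\end{lemma}

\noindent{\bf Proof.} Fix a subcell.

\emph{Step 1: the size of $S_n$.} Apply Lemma~\ref{A2} to $\pm\sqrt{2x}\,s^{-1}(\mathbf 1\{U_\mu\le\bar p\}-\bar p)$. It gives
\[
\PP\Bigl(\max_{n\le N}|S_n(\bar p)|\ge(1+\eta)\sqrt2\,a\Bigr)\le2e^{-2(1+\eta)x+(1+o(1))x}\le2e^{-(1+\eta)x}.
\]
By Lemma~\ref{A1} with $y=2x$, we have $\max_{n\le N}\osc_JS_n\le K\sqrt\eta\,a$ except with probability $16e^{-2x}$. Exclude these two events. Then $|S_n|\le(\sqrt2+K\sqrt\eta)a$ on $J$. By \eqref{loc} and \eqref{id}, throughout the subcell,
\begin{equation}\label{Qp}
N|Q-p|\le(\sqrt2+K\sqrt\eta)\,a\le2\sigma\sqrt x .
\end{equation}

\emph{Step 2: a grid.} Fix a box $l$ which meets the subcell, and put $m=\log l$. Let $\Gamma$ be the set of multiples of $s/N$ within distance $3a/N$ of a level common to the box and the subcell. Then $\Gamma\subset J$ and $|\Gamma|\le K\sqrt x$. By \eqref{scales}, $\max(w,\sqrt{sw})=o(b)$. Hence Lemma~\ref{A1} with $y=2w$ shows that
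\begin{equation}\label{grid}
\max_{n\le N}\ \max_{u\in\Gamma}\ \osc_{[u,u+s/N]}S_n\le\eta b
\end{equation}
except with probability $K\sqrt x\,e^{-2w}$.

Suppose that \eqref{Qp} and \eqref{grid} hold, and that $|\rho_n(p)|>(1+\eps)b$ for some pair in the box and the subcell. Round $p$ and $Q$ down to points $u,u'\in\Gamma$, and put $\zeta=N|u-u'|/s$. Then
\begin{equation}\label{zeta}
\zeta\le(\sqrt2+K\sqrt\eta)\sqrt x ,
\end{equation}
and \eqref{id} gives $|S_n(u')|\ge n|p-Q|-1-\eta b\ge\zeta s-K\eta a$. Let $z$ be the point of $[\eta\sqrt x,\sqrt{2x}]$ nearest to $\zeta$. Then $\zeta\le(1+K\sqrt\eta)z$, and
\begin{equation}\label{two}
|S_n(u')|\ge zs-K\eta a,\qquad |S_n(u)-S_n(u')|\ge(1+\eps-3\eta)b .
\end{equation}
Here the first inequality is trivial when $\zeta<z$, because then $zs=\eta a$.

\emph{Step 3: the joint deviation.} Fix $u,u'\in\Gamma$ satisfying \eqref{zeta}. We bound the probability that \eqref{two} holds for some $n\le N$. Put $y=T(x,m)/\sqrt z$. By \eqref{T} and \eqref{Tb},
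\begin{equation}\label{yz}
z^2+y^2\ge2w,\qquad y^2\ge w/\sqrt2,\qquad x+z^2\le5y^2 .
\end{equation}
Let $\lambda_1=z/s$ and $\lambda_2=b/(zs)$. Both are $o(1)$, since $\lambda_2\le b/(\eta a)$. Also $\lambda_2b=\lambda_2^2zs=y^2$. Under \eqref{two}, one of the four sums
\[
\pm\lambda_1S_n(u')\pm\lambda_2\bigl(S_n(u)-S_n(u')\bigr)
\]
is at least $z^2-K\eta x+(1+\eps-3\eta)y^2$. Each is a sum of $n$ centered i.i.d.\ variables bounded by $\lambda_1+\lambda_2=o(1)$. The covariance of the two indicators involved is at most $|u-u'|$ in absolute value. So $N$ times the variance of one summand is at most
\[
\lambda_1^2Nu'(1-u')+\lambda_2^2\zeta s+2\lambda_1\lambda_2\zeta s\le(1+K\sqrt\eta)(z^2+y^2),
\]
where we used $\lambda_1\lambda_2\zeta s=\lambda_2z\zeta=o(z^2)$. By Lemma~\ref{A2} and \eqref{yz}, the probability in question is at most
\[
4\exp\bigl\{-\tfrac12(z^2+y^2)-\eps y^2+K\sqrt\eta\,(x+z^2+y^2)\bigr\}\le4e^{-(1+\eps/3)w},
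\]
provided $\eta$ is small in terms of $\eps$.

Now sum over the at most $Kx$ pairs $u,u'$, over $l$, and over the subcells. Since $e^{-w}=e^{-x}/l$, the total excluded probability is at most
\[
K\eta^{-2}\Bigl(e^{-(1+\eta)x}+xe^{-(1+\eps/3)x}\sum_{l\ge1}l^{-1-\eps/3}\Bigr)\le e^{-x}
\]
for large $x_0$. Finally $s\le\sigma/(1-\eta)$, and the lemma follows on renaming $\eps$. $\quad\square$

\medskip
We need the lower bound in conditional form. For a subcell with $\bar p\le1/2$ as above, let $\G_u$ be the $\sigma$-field generated by the indicators $\mathbf 1\{U_\mu\le u'\}$ with $u'\le u$ and $\eta N<\mu\le(1-\eta)N$. On the side $p>1/2$ use $1-U_\mu$ instead.

\begin{lemma}\label{lower}
For every $\eps\in(0,1)$ there are $\eta$ and $x_0$ with the following property. Fix a sign and a cell. Let $x$ be admissible, and let $M\ge1$ be at most the number of boxes of the cell. Let $\mathcal A$ be a set of pairs lying in one subcell and in distinct boxes, with $\eta^2M/2\le|\mathcal A|\le M$. Then there are events $B\in\G_{\bar p}$ and $E$ such that
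\[
\PP(B\mid\G_{\eta\bar p})\ge2e^{-x}\quad\text{a.s.},\qquad\PP(E)\le Ke^{-2x},
\]
and on $B\setminus E$ some $(n,p)\in\mathcal A$ satisfies
\[
\pm\rho_n(p)\ge(1-\eps)\sigma^{1/2}T(x,\log M),\qquad n|Q-p|\le2\sigma\sqrt x .
\]
\end{lemma}

\noindent{\bf Proof.} Put $m=\log M$. Let $z=\min(\sqrt{2x},\sqrt{2w/3})$ be the maximizer in \eqref{T}, and let $y=(2w-z^2)^{1/2}$. Then
\[
2x/3\le z^2\le2x,\qquad y^2\ge\max(2m,4x/3),\qquad b=y\sqrt{zs}.
\]
Order $\mathcal A$ by level and keep every $\lceil K\sqrt x\rceil$-th pair, starting with the first. This gives pairs $(n_l,\pi_l)$, $1\le l\le M'$, with
\[
\pi_{l+1}-\pi_l\ge2a/N,\qquad\eta^2M/(K\sqrt x)\le M'\le M .
\]
Put $\tau=zs/N$, $u_0=\eta\bar p$ and $u_1=(1-2\eta)\bar p$. The windows $[\pi_l-\tau,\pi_l]$ are disjoint and lie in $(u_1,\bar p]$.

\emph{Step 1: the event $B$.} Let $\wS=S_{\lfloor(1-\eta)N\rfloor}-S_{\lfloor\eta N\rfloor}$. It is built from $\nu=(1+O(\eta))N$ observations. For $u<u'\le\bar p$ put
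\begin{equation}\label{Y}
Y(u,u')=\wS(u')-\wS(u)+\frac{u'-u}{1-u}\,\wS(u).
\end{equation}
Given $\G_u$, the $\nu(1-u)-\wS(u)$ observations exceeding $u$ are independent and uniform on $(u,1)$. Hence $Y(u,u')$ is conditionally a centered binomial variable, with variance
\[
V(u,u')=\bigl(\nu(1-u)-\wS(u)\bigr)\frac{(u'-u)(1-u')}{(1-u)^2}.
\]
Note that $a=o(N)$. So, whenever $|\wS|\le32a$ at the left endpoint,
\begin{equation}\label{V}
V(u_0,u_1)=(1+O(\eta))s^2,\qquad V(\pi_l-\tau,\pi_l)=(1+O(\eta))zs .
\end{equation}
Define
\begin{align*}
E_0&=\{|\wS(u_0)|>32\sqrt\eta\,a\}\cup\{\textstyle\sup_{u\le\bar p}|\wS(u)|>32a\},\\
C_0&=\{(1-\sqrt\eta)zs\le Y(u_0,u_1)\le zs\},\\
C_l&=\{\pm Y(\pi_l-\tau,\pi_l)\ge(1-\sqrt\eta)b\}\cup\{|\wS(\pi_l-\tau)|>32a\},\qquad 1\le l\le M',\\
B&=E_0\cup\bigl(C_0\cap(C_1\cup\dots\cup C_{M'})\bigr).
\end{align*}
Then $B\in\G_{\bar p}$, and Lemma~\ref{A1} with $2x$ in place of $y$ gives $\PP(E_0)\le32e^{-2x}$.

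On $\{|\wS(u_0)|>32\sqrt\eta\,a\}$ we have $\PP(B\mid\G_{u_0})=1$. On the complement, \eqref{V} and Lemma~\ref{A3} give, for small $\eta$,
\[
\PP(C_0\mid\G_{u_0})\ge\exp\{-(1+K\eta)(1-\sqrt\eta)^2z^2/2\}\ge e^{-(1-\sqrt\eta)z^2/2}.
\]
That lemma applies because $z$ is large and $z/s=o(1)$. Likewise $y$ is large and $y/\sqrt{zs}=b/(zs)=o(1)$, so
\[
\PP(C_l\mid\G_{\pi_l-\tau})\ge e^{-y^2/2}\qquad\text{a.s.}
\]
Here the conditional probability equals $1$ if $|\wS(\pi_l-\tau)|>32a$. Since $C_l\in\G_{\pi_l}$, successive conditioning yields
\[
\PP(C_1\cup\dots\cup C_{M'}\mid\G_{u_1})\ge1-(1-e^{-y^2/2})^{M'}\ge\tfrac12M'e^{-y^2/2}.
\]
The last step uses $M'e^{-y^2/2}\le1$. As $C_0\in\G_{u_1}$ and $(z^2+y^2)/2=x+m$, we conclude that on the complement above
\[
\PP(B\mid\G_{u_0})\ge\frac{\eta^2}{K\sqrt x}\,e^{\sqrt\eta\,z^2/2}\,e^{-x}\ge2e^{-x}
\]
for large $x_0$.

\emph{Step 2: the event $E$.} For $(1-\eta)N\le n\le N$, the difference $S_n-\wS$ is the sum of $S_{\lfloor\eta N\rfloor}$ and $S_n-S_{\lfloor(1-\eta)N\rfloor}$. Each of these involves at most $2\eta N$ observations. Consider the following bounds, for all such $n$ and all $l\le M'$:
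\begin{gather}
\osc_J\wS\le K\sqrt\eta\,a,\qquad\sup_{u\le(1+\eta)\bar p}|S_n(u)-\wS(u)|\le K\sqrt\eta\,a,\label{e1}\\
\osc_{[\pi_l-\tau,\pi_l]}(S_n-\wS)\le K\sqrt\eta\,b,\qquad\osc_{A_l}S_n\le K\eta^{1/6}b.\label{e2}
\end{gather}
Here $A_l$ is the interval with center $\pi_l-\tau$ and radius $\eta^{1/3}a/N$. Apply Lemma~\ref{A1} with exponent $2x$ for \eqref{e1} and with exponent $2w$ for \eqref{e2}, and use \eqref{scales}. The event $E_1$ that one of these bounds fails has probability at most $Ke^{-2x}+KMe^{-2w}\le Ke^{-2x}$. Put $E=E_0\cup E_1$.

\emph{Step 3: the remainder on $B\setminus E$.} On this event $C_0$ occurs, and $\pm Y(\pi_l-\tau,\pi_l)\ge(1-\sqrt\eta)b$ for some $l$. Take $(n,p)=(n_l,\pi_l)$. By \eqref{Y} and the definitions of $C_0$ and $E_0$, we have $\wS(u_1)=zs+O(\sqrt\eta\,a)$. Then \eqref{e1} gives $S_n=zs+O(\sqrt\eta\,a)$ uniformly on $J$. By \eqref{loc} and \eqref{id},
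\[
N(p-Q)=zs+O(\sqrt\eta\,a).
\]
For small $\eta$ this implies $n|Q-p|\le2\sigma\sqrt x$ and $Q\in A_l$. Hence \eqref{id} and \eqref{e2} give
\[
\rho_n(p)=\wS(p)-\wS(p-\tau)+O(\eta^{1/6}b)=Y(p-\tau,p)+O(\eta^{1/6}b).
\]
In the second equality we used that the last term of \eqref{Y} is at most $64a\tau\le Kx=o(b)$ in absolute value. Thus $\pm\rho_n(p)\ge(1-K\eta^{1/6})b$. Since $\sigma\le s$, the lemma follows for small $\eta$. $\quad\square$

\medskip
To obtain Theorem~\ref{th1}, note that the cell containing $(n,p)$ has $2^{j-i}\ge\sigma^2$, so $x$ is admissible. Apply Lemma~\ref{upper} with the box of $(n,p)$ numbered first. Apply Lemma~\ref{lower} with $M=1$ and $\mathcal A=\{(n,p)\}$, noting that $\PP(B\setminus E)\ge2e^{-x}-Ke^{-2x}\ge e^{-x}$. In both cases $|Q-p|\le h$. Since $T(x,0)=\gamma x^{3/4}$, the theorem follows from \eqref{transfer}. $\quad\square$

\section{Proof of Theorem \ref{th2}}\label{sec4}

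Each block contains finitely many occupied cells. Limits over cells below are taken as $j\to\infty$. By $[B_1]$, $2^{j-i}\to\infty$ along the occupied cells. For fixed $\lambda$, the assumption on $t$ gives
\begin{equation}\label{mod}
x_c(\lambda)\le I(\lambda t_{c,1},0)=(\lambda t_{c,1}/\gamma)^{4/3}=o(2^{j-i}).
\end{equation}

We first compare $W$ with $\rho_n$. Suppose that $x=o(\sigma^2)$ and $n|Q-p|\le2\sigma\sqrt x$. Then $|Q-p|/q\le2\sqrt x/\sigma\to0$. By \eqref{transfer}, $[B_2]$ and \eqref{Tb},
\begin{equation}\label{Wrho}
|W-\sigma^{-1/2}\rho_n(p)|\le2\sqrt{\sigma x}\;\omega(2\sqrt x/\sigma)=o(x^{3/4})=o(T(x,m)),
\end{equation}
uniformly in $m\ge0$.

The series in \eqref{xc} is nonincreasing in $\lambda$. It therefore suffices to show that the upper limit is a.s.\ at most $\lambda$ when the series converges, and a.s.\ at least $\lambda$ when it diverges. Fix $\lambda>0$ and $\eps\in(0,1)$, and write $x_c=x_c(\lambda)$.

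\medskip
\emph{The convergent case.} Here $x_c\to\infty$. By \eqref{mod}, $x_c$ is admissible for all but finitely many occupied cells. In each cell number the occupied boxes first, in the order of the $t_{c,l}$. By \eqref{xc}, every $(n,p)\in\D$ in the $l$-th box satisfies
\[
T(x_c,\log l)\le\lambda t_{c,l}\le\lambda t(n,p).
\]
Lemma~\ref{upper}, the Borel--Cantelli lemma and \eqref{Wrho} give $\limsup_{\D}|W|/t\le(1+\eps)\lambda$ a.s.

\medskip
\emph{The divergent case.} We first enlarge the $x_c$ so that the exceptional events of Lemma~\ref{lower} have summable probabilities. All terms of the series are at most $1$, and $2^{j-i}\to\infty$. So there are disjoint finite families $\mathcal C_2,\mathcal C_3,\dots$ of occupied cells such that
\[
2^{j-i}\ge\ell\ \text{ on }\mathcal C_\ell,\qquad1\le\sum_{c\in\mathcal C_\ell}e^{-x_c}\le2 .
\]
Discard all other cells, and put $x_c'=x_c+\log\ell$ on $\mathcal C_\ell$. Then $x_c'\to\infty$, $x_c'=o(2^{j-i})$, and
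\begin{equation}\label{sums}
\sum_ce^{-x_c'}=\infty,\qquad\sum_ce^{-2x_c'}<\infty .
\end{equation}
Take $\eta$ and $x_0$ from Lemma~\ref{lower}, and discard the finitely many cells for which $x_c'$ is not admissible.

For each remaining cell, let $l_c$ attain the minimum in \eqref{xc}. Then
\[
\lambda t_{c,l_c}=T(x_c,\log l_c)<T(x_c',\log l_c).
\]
Hence each of the first $l_c$ occupied boxes contains a pair of $\D$ with
\begin{equation}\label{chosen}
\lambda t(n,p)\le T(x_c',\log l_c).
\end{equation}
Choose one such pair in each of these boxes. Some subcell contains at least $\eta^2l_c/2$ of the chosen pairs, and we take these as $\mathcal A$. Lemma~\ref{lower}, with $x=x_c'$, $M=l_c$ and the given sign, provides events $B_c$ and $E_c$.

Choose an integer $d$ with $2^{-d}\le\eta$. Classify the cells by the type of the selected subcell and by the residues of $j$ and $i$ modulo $d$. There are finitely many classes, so \eqref{sums} still holds on one of them. We keep only this class.

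Order its cells by increasing $j$ and, for equal $j$, by decreasing $i$. Let $N_c,\bar p_c$ be the parameters of the selected subcell of $c$. If $c$ precedes $c'$, then either
\[
N_c\le\eta N_{c'},\qquad\text{or}\qquad N_c=N_{c'}\ \text{ and }\ \bar p_c\le\eta\bar p_{c'} .
\]
Let $\mathcal F_c$ be generated by the $U_\mu$ with $\mu\le\eta N_c$, together with the $\sigma$-field $\G_{\eta\bar p_c}$ of the selected subcell. By the last display, the $\mathcal F_c$ increase, and $B_c\in\mathcal F_{c'}$ whenever $c$ precedes $c'$. The observations with $\mu\le\eta N_c$ are independent of $\G_{\bar p_c}$. Therefore
\[
\PP(B_c\mid\mathcal F_c)=\PP(B_c\mid\G_{\eta\bar p_c})\ge2e^{-x_c'}\qquad\text{a.s.}
\]

By \eqref{sums} and L\'evy's conditional Borel--Cantelli lemma, a.s.\ infinitely many $B_c$ occur. By \eqref{sums} again, a.s.\ only finitely many $E_c$ occur. Lemma~\ref{lower}, \eqref{Wrho} and \eqref{chosen} now give $\limsup_{\D}\pm W/t\ge(1-\eps)\lambda$ a.s. Letting $\eps\downarrow0$ in both cases completes the proof. $\quad\square$

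\section{Proofs of Corollaries \ref{cor1}--\ref{cor4}}

The function $T$ is nondecreasing in each variable, and $T(\theta x,\theta m)=\theta^{3/4}T(x,m)$. Consequently
\begin{equation}\label{hom}
I(\lambda T(x,m),m)\ge\lambda^{4/3}x\ \ (\lambda\ge1),\qquad I(\lambda T(x,m),m)\le\lambda^{4/3}x\ \ (\lambda\le1).
\end{equation}
Also, \eqref{T} gives $|T(x,m')^2-T(x,m)^2|\le3\sqrt x\,|m'-m|$. Together with \eqref{Tb} and homogeneity, this shows that
\begin{equation}\label{stab}
T(x',m')\sim T(x,m)\quad\text{if }x'\sim x\text{ and }m'-m=o(x+m).
\end{equation}
Under $[B_3]$, \eqref{Tb} shows that $T(O(L_n),O(\log r))=o(r^{3/4})$. Thus Theorem~\ref{th2} applies to the normalizations in Corollaries~\ref{cor1} and \ref{cor3}(i).

\medskip\noindent{\bf Proof of Corollary \ref{cor1}.}
Each block contains a bounded number of occupied cells, and $\log M_j=O(\log r)$. In the $j$-th block, $t=T(L_n,\log M_j)\sim T(\log j,\log M_j)$. If $\lambda>1$, then \eqref{hom} gives $x_c(\lambda)\ge\lambda\log j$ for large $j$, and the series converges.

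Each late block also contains a cell with $\log M_c=\log M_j+O(1)$. If $\lambda<1$, take $l=M_c$ in \eqref{xc} for this cell. By \eqref{stab} and \eqref{hom}, $x_c(\lambda)\le\log j$ for large $j$, and the series diverges. Hence $\Lambda=1$. $\quad\square$

\medskip\noindent{\bf Proof of Corollary \ref{cor2}.}
Put $n'=2^{j-1}$. In the $j$-th block we have $k_{n'}\le k_n\le k_{2n'}\le2k_{n'}$. So Corollary~\ref{cor1} applies, the boxes concerned have width of order $\sqrt{k_{n'}}/n'$, and $M_j\le K\sqrt{k_{n'}}$.

Since $k_n$ is nondecreasing, $p_n-p_{n+1}\le1/n$. Thus for large $j$ the level cannot jump downward over a box, and the occupied boxes cover $[p_{2n'},p_{n'}-1/n']$. Together with \eqref{speed} and $M_j\ge1$, this gives $M_j\ge\delta_{n'}\sqrt{k_{n'}}/K$. Therefore
\[
\log M_j=\tfrac12\log k_n+o(L_n+\log k_n).
\]
It remains to use \eqref{stab}, the relation $\sigma^2\sim k_n$, and the explicit form of $T$. The count of boxes depends only on $q$, so it is the same for the levels $1-p_n$. $\quad\square$

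\medskip\noindent{\bf Proof of Corollary \ref{cor3}.}
(i) Let $M^*$ be the total number of boxes of the cell $(j,i)$. By \eqref{stab}, on this cell the normalization is $(1+o(1))T(\log(j(j-i)),\log M^*)$. For $\lambda>1$ and large $j$, \eqref{hom} gives $e^{-x_c(\lambda)}\le(j(j-i))^{-\lambda}$. This is summable over $j>i\ge1$, so $\Lambda\le1$.

For $\lambda<1$, a fully occupied cell with large $j$ has $e^{-x_c(\lambda)}\ge j^{-2}$. If each late block has at least $(\beta-\alpha)j-1$ such cells, the series diverges, and $\Lambda=1$.

The cells with $\alpha j\le i\le\beta j$ contain $O(2^{j/2})$ boxes in all, whereas the block contains $2^{j-1}$ values of $n$. For large $j$, each of these boxes contains a level of the form $k/n$ for every $n$ in the block. So one sequence $k_n/n$ can stay in these cells and visit all their boxes.

(ii) Sufficiency follows from (i). Conversely, suppose that $W/r_n^{3/4}\to0$ a.s. Choose an increasing sequence $n_\ell$ with
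\[
\PP\Bigl(\sup_{n\ge n_\ell}|W|/r_n^{3/4}>\ell^{-2}\Bigr)\le2^{-\ell},
\]
and put $t_n=r_n^{3/4}/\ell$ for $n_\ell\le n<n_{\ell+1}$. Then $W/t_n\to0$ a.s. By Theorem~\ref{th2}, $\sum_ce^{-x_c(1)}<\infty$. Applying \eqref{mod} to the cells containing $(2^j,p_{2^j})$, we get $\sum_j\exp(-\delta r_{2^j})<\infty$ for every $\delta>0$. The terms are nonincreasing, so $j\exp(-\delta r_{2^j})\to0$. Hence $r_{2^j}/\log j\to\infty$, and monotonicity gives $r_n/L_n\to\infty$. $\quad\square$

\medskip\noindent{\bf Proof of Corollary \ref{cor4}.}
Let $b_n$ denote the denominator in the statement. For $0<\delta<1$ apply Corollary~\ref{cor1} to the design $\{(n,p):\delta k_n\le np\le k_n\}$. Here $\log M_j=\frac12\log k_n+O(1)$. So the upper limit of $|\rho_n(p)|/b_n$ along this design lies a.s.\ in $[\delta^{1/4},1]$. Letting $\delta\uparrow1$ proves the lower bound.

It remains to treat $np\le\delta k_n$ for one small $\delta$. Let $N=2^j$, $N/2<n\le N$ and $\bar u=4\delta k_N/N$, so that $p\le\bar u/2$. By Lemma~\ref{A1} with $y=2\log j$ and the Borel--Cantelli lemma, a.s.\ for large $j$,
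\[
\max_{n\le N}\sup_{u\le\bar u}|S_n(u)|\le a_j:=16(8\delta k_N\log j)^{1/2}=o(k_N).
\]
As in \eqref{loc}, this implies $Q\le\bar u$. Then $|Q-p|\le4a_j/N$ by \eqref{id}.

Cover $[0,\bar u]$ by at most $k_N$ intervals of length $8a_j/N$, with consecutive intervals overlapping by half. One of them contains both $p$ and $Q$. Apply Lemma~\ref{A1} to each interval with $y=2\log j+\log k_N=o(a_j)$. By \eqref{id} and \eqref{Tb}, a.s.\ for large $j$,
\[
\sup_{np\le\delta k_n}|\rho_n(p)|\le1+16\sqrt{8a_jy}\le K\delta^{1/4}b_n .
\]
Choosing $\delta$ with $K\delta^{1/4}\le1$ finishes the proof. $\quad\square$

\section{Appendix}\label{app}

\begin{lemma}\label{A1}
For every interval $A\subset[0,1]$ of length $|A|$ and all $N,y>0$,
\[
\PP\Bigl(\max_{n\le N}\osc_AS_n>16\max\bigl\{y,\sqrt{N|A|y}\bigr\}\Bigr)\le16e^{-y}.
\]
\end{lemma}

\noindent{\bf Proof.} We may assume that $N$ is a positive integer. By halving $A$, it suffices to prove the bound with $8$ in place of $16$ when $h=|A|\le1/2$. After rotating the $U_\mu$ modulo $1$, we may take $A=[0,h]$.

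Put $Z_n=\sup_{u\le h}|S_n(u)|$, so that $\osc_AS_n\le2Z_n$. The process $S_N(u)/(1-u)$ is a martingale in $u$. Apply Doob's $L^2$ inequality to the submartingale $\exp\{\lambda|S_N(u)|/(2(1-u))\}$. For $0<\lambda\le1/2$ this gives
\[
\EE e^{\lambda Z_N}\le4\,\EE e^{2\lambda|S_N(h)|}\le8e^{4\lambda^2Nh},
\]
where we used $e^z\le1+z+z^2$ for $|z|\le1$. The sequence $e^{\lambda Z_n}$ is a submartingale in $n$. Hence
\[
\PP\Bigl(\max_{n\le N}Z_n>2y/\lambda\Bigr)\le8e^{-2y+4\lambda^2Nh}.
\]
Now take $\lambda=\frac12\min\{1,\sqrt{y/(Nh)}\}$. $\quad\square$

\begin{lemma}\label{A2}
Let $Z_1,Z_2,\dots$ be i.i.d.\ and centered, with $|Z_1|\le\theta$. Then for all $y$,
\[
\PP\Bigl(\max_{n\le N}(Z_1+\dots+Z_n)\ge y\Bigr)\le\exp\bigl\{-y+\tfrac12e^\theta N\,\EE Z_1^2\bigr\}.
\]
\end{lemma}

\noindent{\bf Proof.} Apply Doob's maximal inequality to the submartingale $e^{Z_1+\dots+Z_n}$, and use $\EE e^{Z_1}\le1+\frac12e^\theta\EE Z_1^2$. $\quad\square$

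\begin{lemma}\label{A3}
For every $\eta\in(0,1)$ there is $y_0$ with the following property. If $Y$ is a centered binomial variable with variance $V$, and $y_0\le y\le\sqrt V/y_0$, then for either sign
\[
\PP\bigl(y\le\pm Y/\sqrt V\le(1+\eta)y\bigr)\ge e^{-(1+\eta)y^2/2}.
\]
\end{lemma}

\noindent{\bf Proof.} We use Kolmogorov's lower exponential inequality \cite[Theorem 5.2.2]{stout}. It states that for every $\eta'>0$ there is $y_0$ such that any sum $Y$ of independent centered variables bounded by $1$, with variance $V$, satisfies
\[
\PP(Y>y\sqrt V)\ge e^{-(1+\eta')y^2/2},\qquad y_0\le y\le\sqrt V/y_0 .
\]
Apply it to $\pm Y$ with $\eta'=\eta/2$. Next apply Lemma~\ref{A2} to the summands multiplied by $\pm(1+\eta)y/\sqrt V$. For large $y_0$ it gives
\[
\PP\bigl(\pm Y>(1+\eta)y\sqrt V\bigr)\le e^{-(1+2\eta)y^2/2}.
\]
The difference of the two bounds is at least $e^{-(1+\eta)y^2/2}$ when $y_0$ is large. $\quad\square$

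\end{document}
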